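# Dissipation per switch limits how well a two-state environment can imitate interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particles that share a hidden environment become statistically dependent even if they never interact. We ask how much heat this apparent coupling costs. We study overdamped particles, each moving in one dimension in an arbitrary smooth potential between reflecting walls, whose common diffusion coefficient is a two-state Markov process. If each produces at most an entropy $\sigma$ per switch, no observables of two different particles can have a correlation above $1-e^{-\sigma}$, and the constant in the exponent is optimal. Their full mutual information is at most a universal constant times $\sigma$. Both bounds hold at all switching rates and involve neither relaxation times nor system size. We also bound $\sigma$ through the one-particle distribution, which gives a test for interactions from snapshots when the two diffusion coefficients and the switching frequency are known.

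---

Genes in one cell, or colloids in one bath, can fluctuate together without exerting any force on each other. It is enough that they respond to the same surroundings. Because they respond with a delay, their common cause is the whole history of those surroundings [1]. Anyone who infers couplings from data needs to know how much dependence this history can create.

Nicoletti and Busiello [2] studied the problem in a minimal model, in which a shared diffusion coefficient jumps between two values. They found that the mutual information of non-interacting particles vanishes for fast jumps, so that any remaining dependence reveals an interaction. For slow jumps it is at most $H_{\rm jumps}$, the entropy of the environmental state. Later work covered nonlinear potentials [3] and non-diagonal noise [4], with bounds that again rely on a separation of time scales. At finite rates, environment-induced correlations have been computed in solvable models such as switching harmonic traps [5]. Olsen [6] bounded them in general by the $\chi^2$ information between a particle and the hidden variable, which must then be evaluated for each model.

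A switching temperature also drives heat through the particles, and much is known about the cost of sensing. Dissipation bounds the rate at which a sensor learns or discards information [7,8], although it does not bound the mutual information rate between trajectories [9]. Memories of a sensor's past were studied in [10]. Closest to our aim, Das, Rao and Iyengar [11] bounded the information about the *present* value of a signal by the dissipation, independently of the sensor's architecture. This does not control the dependence between two particles. A slow particle can accumulate information over arbitrarily many switches, and a continuous coordinate has unlimited room to store it.

Here we ask whether a suitably shaped landscape can turn a small heat flow into a strong apparent coupling. We prove that it cannot, for one-dimensional particles in the two-state environment of [2].

Consider $N$ non-interacting particles,

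$$\dot x_\mu=-U_\mu'(x_\mu)+\sqrt{2D_{i(t)}}\,\xi_\mu(t),\tag{1}$$

with independent white noises $\xi_\mu$. Each particle lives in a bounded interval with reflecting walls, on which $U_\mu$ is any smooth function. The environment $i(t)\in\{-,+\}$ jumps into state $\pm$ at rate $w_\pm>0$, and $0<D_-<D_+$. We set $w_{\rm sum}=w_++w_-$ and $\pi_\pm=w_\pm/w_{\rm sum}$. The mean number of switches per unit time is $\nu=2w_+w_-/w_{\rm sum}$. All statements refer to the stationary state, and logarithms are natural.

With unit mobility, $D_i$ is a temperature. Let $\langle U_\mu\rangle_i$ be the mean energy given the state $i$. On average, a particle absorbs the heat $\langle U_\mu\rangle_+-\langle U_\mu\rangle_-$ in a hot period and releases it in a cold one. Its mean entropy production per switch is therefore

$$\sigma_\mu=\frac12\Big(\frac1{D_-}-\frac1{D_+}\Big)\big(\langle U_\mu\rangle_+-\langle U_\mu\rangle_-\big).\tag{2}$$

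We begin with correlations. Let $h=(i(t))_{t\le0}$ be the environmental history, and let $x_\mu$ be the position at time zero. In the Supplemental Material (SM) we prove that every observable $g$ of finite variance satisfies

$$\operatorname{Var}\,\mathbb E[g(x_\mu)\,|\,h]\le(1-e^{-\sigma_\mu})\operatorname{Var}g(x_\mu).\tag{3}$$

The left side is the extrinsic noise of [1]. Given $h$ the particles are independent, so the covariance of $f(x_1)$ and $g(x_2)$ equals that of their conditional means. The Cauchy–Schwarz inequality gives our first main result: for all nonconstant $f,g$ of finite variance,

$$\boxed{\;|\operatorname{Corr}(f(x_1),g(x_2))|\le\sqrt{(1-e^{-\sigma_1})(1-e^{-\sigma_2})}\;}\tag{4}$$

Relaxation times drop out for the following reason. Each dwell of the environment adds common variance, because its duration is random. It also adds private variance, through thermal noise. Dissipation bounds the ratio of the two, and a long memory accumulates both.

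For any environment there are potentials for which two identical particles reach $1-\operatorname{Corr}\sim e^{-\sigma}/(\pi_+\pi_-)$ as $\sigma\to\infty$. Hence $\sigma_\mu$ cannot be replaced in Eq. (4) by $c\,\sigma_\mu$ with $c<1$.

Equation (4) also controls the mutual information $I_K$ between positions sorted into $K$ bins each. Their $\chi^2$ information is a sum of at most $K-1$ squared canonical correlations, and $I_K\le\log(1+\chi^2)$. Thus

$$I_K\le\log\!\big[1+(K-1)(1-e^{-\sigma_1})(1-e^{-\sigma_2})\big].\tag{5}$$

This bound diverges with the resolution, so it says nothing about the full mutual information $I_{\rm env}=I(x_1;x_2)$. Nor does $H_{\rm jumps}$ remain a ceiling at finite rates. The SM gives potentials and diffusion coefficients for which $I_{\rm env}$ is arbitrarily large at $w_\pm=1$.

Our second main result is that dissipation limits the information at every resolution. For all potentials and parameters in Eq. (1),

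$$\boxed{\;I(x_\mu;h)\le B(\sigma_\mu),\qquad B(\sigma)=\min\{2500\,\sigma,\;5(1+\sigma)\}\;}\tag{6}$$

By conditional independence, the multivariate information of [2] is $I_N=\sum_\mu I(x_\mu;h)-I(x_1,\dots,x_N;h)$. It follows, for any labeling of the particles, that

$$I_{\rm env}\le B\big(\min\{\sigma_1,\sigma_2\}\big),\qquad I_N\le\sum_{\mu=2}^N B(\sigma_\mu).\tag{7}$$

The constants are crude, but the linear order at small $\sigma$ is optimal. There are pairs with $I_{\rm env}\ge(\pi_+\pi_--o(1))\,\sigma_1$ as $\sigma_1\to0$.

The proof uses the ordering of the line. The cumulative distribution of a particle, given $h$, obeys an exact sum rule. This bounds a weighted $\chi^2$ distance between the densities produced by different histories. The weight can be tiny where one environmental state freezes the motion. We show that the weights at the two ends of a dwell are both tiny only if the displacement is unlikely or hard to reverse. Irreversible displacements are in turn paid for in entropy.

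When the environment is hidden, the heat may be hard to measure. It can be replaced by the Fisher information $\mathcal F_\mu=\int (p_\mu')^2/p_\mu$ of the observed one-particle density $p_\mu$, since

$$\sigma_\mu\le\frac1{16}\Big(\frac{D_+}{D_-}-\frac{D_-}{D_+}\Big)^2\,\frac{D_+\mathcal F_\mu}{\nu}.\tag{8}$$

Together, Eqs. (4) and (8) involve only snapshots, $D_\pm$ and $\nu$. Data that violate them exclude Eq. (1) for every choice of potentials. Equations (7) and (8) also make the fast-jumps criterion of [2] uniform over landscapes. At fixed $D_\pm$, the mutual information vanishes whenever $\mathcal F_\mu/\nu\to0$ for one of the two particles, even if the potentials change with $\nu$.

Equations (4), (5) and (7) remain valid on the whole line if $U_\mu''$ lies between two positive constants far from the origin. This includes the harmonic traps $U=x^2/2\tau$ of [2], for which

$$\sigma=\frac{(D_+-D_-)^2}{2D_+D_-\,(2+\tau w_{\rm sum})}.\tag{9}$$

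For example, $D_+=2D_-$ and $\tau w_{\rm sum}=10$ give $\sigma=1/48$. The environment then cannot produce a correlation above $0.021$ between any two observables.

Several questions remain open. We do not know the best constant in Eq. (6), or whether its linear growth at large $\sigma$ can be lowered to a logarithm. Our proof of Eq. (6) does not cover particles moving in a plane, and both main proofs use the fact that the environment has two states. Settling these cases would show how generally an apparent coupling must be paid for in heat.

---

# Supplemental Material

## A. Environmental histories and the entropy per switch

We consider one particle on $[0,\ell]$ and drop the index $\mu$. The state opposite to $i$ is always called $j$. The rate of leaving $i$ is $\lambda_i=w_j$, so $\pi_i\lambda_i=\nu/2$. We write $\mathbb E_i$ for the average given $i(0)=i$.

Let $L_i=D_i\partial^2-U'\partial$, with Neumann conditions. It is reversible with respect to the density $\gamma_i\propto e^{-U/D_i}$. Put $K^i_t=e^{tL_i}$ and $R_i=\lambda_i(\lambda_i-L_i)^{-1}$, and let $r_i(x,y)$ be the kernel of $R_i$. Kernels act on functions as $Kg$ and on densities as $\rho K$.

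We use three standard facts.

1. The fundamental solution of a uniformly parabolic equation in divergence form, with bounded measurable coefficients, has two-sided Gaussian bounds on bounded time intervals [12].
2. Probability measures satisfy the entropy inequality $\mathbb A[f]\le \mathrm{KL}(\mathbb A\|\mathbb B)+\log\mathbb B[e^f]$, where $\mathrm{KL}$ is the Kullback–Leibler divergence [13].
3. $\mathrm{KL}$, and hence mutual information, is lower semicontinuous under weak convergence [13].

Apply the first fact after reflecting the interval periodically. The unit-time transition density then lies between two positive constants, uniformly in the environmental path. So initial conditions are forgotten exponentially fast, and the stationary state is unique. The density $\rho_h$ of $x$ given $h$ lies between the same constants, and different particles are independent given $h$. We set $p_i=\mathbb E_i\rho_h$ and $p=\sum_i\pi_ip_i$.

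Given $i(0)=i$, the time $T$ since the last switch is exponential with rate $\lambda_i$. The history $h'$ preceding that switch is independent of $T$, and is distributed as a history ending in $j$. Hence

$$\rho_h=\rho_{h'}K^i_T,\qquad p_i=p_jR_i.\tag{S1}$$

For a bounded $f$ whose derivative is bounded above, integration by parts gives

$$\mathbb Ef(T)-f(0)=\mathbb Ef'(T)/\lambda_i.\tag{S2}$$

Let $F_i$ be the cumulative distribution of $p_i$, and let $\delta_i=F_j-F_i$. Integrating the resolvent equation in Eq. (S1) gives the current in state $i$,

$$-D_ip_i'-U'p_i=\lambda_i\delta_i.\tag{S3}$$

Define the entropy production rate $\mathcal E_i(\rho)=D_i\int\rho\,[(\log(\rho/\gamma_i))']^2$, and

$$s_i=\frac{\mathcal E_i(p_i)}{\lambda_i}=\int\frac{\lambda_i\delta_i^2}{D_ip_i},\qquad \Delta=\int(p_+-p_-)\log\frac{p_+}{p_-},$$

$$S_i=\mathrm{KL}(p_j\|\gamma_i)-\mathrm{KL}(p_i\|\gamma_i),\qquad M_i=\mathbb E_i\,\mathrm{KL}(\rho_h\|p_i).$$

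All four are nonnegative, $S_i$ by data processing. We need three expressions for $\sigma$:

$$2\sigma=S_++S_-=s_++s_-+\Delta=\sum_i\mathbb E_i\,\mathcal E_i(\rho_h)/\lambda_i.\tag{S4}$$

In the first, the Shannon entropies cancel and Eq. (2) remains. For the second, Eq. (S3) and an integration by parts give $s_i=\int(p_j-p_i)\log(p_i/\gamma_i)=S_i-\mathrm{KL}(p_j\|p_i)$. For the third, apply Eq. (S2) to $\mathrm{KL}(\rho_{h'}K_t^i\|\gamma_i)$, whose derivative is $-\mathcal E_i$. This gives $\mathbb E_i\mathcal E_i(\rho_h)/\lambda_i=S_i+M_j-M_i$.

## B. Bound on the correlations

By density, it suffices to prove Eq. (3) for continuous $g$. Let $V_i(g)$ be its variance under $p_i$, and let $C_i(g)$ be the variance of $\int\rho_hg$ given $i(0)=i$. Put $g_t=K^i_tg$ and $u(t)=\int p_jg_t$. Equation (S1) and the law of total variance give

$$C_i(g)=\mathbb E\,C_j(g_T)+\operatorname{Var}u(T),\qquad V_i(g)=\mathbb E\,V_j(g_T)+\operatorname{Var}u(T)+P,\tag{S5}$$

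where $P=\mathbb E\int p_j\,[K^i_T(g^2)-g_T^2]$ is the private variance added in the dwell. We have $K^i_T(g^2)-g_T^2=2D_i\int_0^TK^i_{T-t}[(g_t')^2]\,dt$. Since $T$ is memoryless and $p_jR_i=p_i$,

$$P=2\int_0^\infty dt\,e^{-\lambda_it}\int D_ip_i\,(g_t')^2 .$$

To evaluate the common variance, set $\bar u(t)=\int p_ig_t$ and $z=\bar u-u$. Then $\bar u'=\lambda_iz$ and $\mathbb Eu(T)=\bar u(0)$. Equation (S2) gives $\mathbb E\bar u(T)^2-\bar u(0)^2=2\,\mathbb E[\bar u(T)z(T)]$. Expanding $u=\bar u-z$, we obtain

$$\operatorname{Var}u(T)=\mathbb E\,z(T)^2,$$

a case of the variance identity of Efron and Johnstone [14].

Now $z(t)=\int\delta_ig_t'$. The Cauchy–Schwarz step familiar from entropic bounds on currents [15] gives $z(t)^2\le(s_i/\lambda_i)\int D_ip_i(g_t')^2$. Therefore

$$\operatorname{Var}u(T)\le cP,\qquad c=(s_++s_-)/2.\tag{S6}$$

We iterate this estimate, in the spirit of the tensorization of maximal correlation [16]. Let $W_i=(1+c)C_i-cV_i$. Equations (S5) and (S6) imply $W_i(g)\le\mathbb E\,W_j(g_T)$. After $n$ iterations, $g$ has been propagated through $n$ dwells. Its oscillation stays bounded and tends to zero almost surely, by Sec. A. Hence $W_i(g)\le0$, and

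$$\mathbb E\operatorname{Var}(g|h)=\sum_i\pi_i\,[V_i(g)-C_i(g)]\ge\frac1{1+c}\sum_i\pi_iV_i(g).\tag{S7}$$

It remains to treat the present state of the environment. By Cauchy–Schwarz,

$$\operatorname{Var}\mathbb E[g|i]\le\pi_+\pi_-\int\frac{(p_+-p_-)^2}{p}\;\operatorname{Var}g=\Big(1-\int\frac{p_+p_-}{p}\Big)\operatorname{Var}g.$$

Moreover,

$$\int \frac{p_+p_-}{p}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge e^{-\Delta/2}.$$

The last step multiplies the two Jensen bounds $\int\sqrt{p_+p_-}\ge e^{-\mathrm{KL}(p_i\|p_j)/2}$. Thus $\sum_i\pi_iV_i(g)\ge e^{-\Delta/2}\operatorname{Var}g$. Since $c+\Delta/2=\sigma$, Eq. (S7) gives $\mathbb E\operatorname{Var}(g|h)\ge e^{-\sigma}\operatorname{Var}g$. This is Eq. (3).

## C. A sum rule for the dependence on the history

In state $i$, a cumulative distribution evolves by $\partial_tF=D_iF''+U'F'$. This is the backward equation of a diffusion in the inverted potential, an instance of Siegmund duality [17]. We weight its fluctuations with a stationary measure of this dual dynamics.

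For each $i$, let $\varphi,\psi$ be positive solutions of $L_if=\lambda_if$ inside the interval, with $\varphi'(0)=0$ and $\psi'(\ell)=0$. Then $\varphi'>0$ on $(0,\ell]$ and $\psi'<0$ on $[0,\ell)$. We seek positive functions $m_\pm$ such that

$$d_i=\frac{D_im_i'-U'm_i}{\lambda_i},\qquad\theta_i=\frac{D_ip_im_i}{\lambda_i}$$

satisfy

$$d_i'=m_i-m_j,\qquad\theta_i(0)=\theta_i(\ell)=\tfrac12.\tag{S8}$$

To construct them, choose a positive combination $m_i^0$ of $\varphi'$ and $-\psi'$ with the required boundary values. It solves the equation with $m_j$ replaced by zero. The function $\mathcal G_if=(R_i\int_0^\cdot f)'$ solves it with $m_j$ replaced by $f$, and vanishes at the walls.

One-dimensional diffusions preserve monotone functions, so $\mathcal G_if\ge0$ when $f\ge0$. Since $r_i$ is bounded below, $R_i$ contracts oscillations by a factor smaller than one. So $\mathcal G_i$ contracts the integral of a nonnegative $f$ by that factor. The series

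$$m_i=m_i^0+\mathcal G_im_j^0+\mathcal G_i\mathcal G_jm_i^0+\cdots$$

therefore converges in $L^1$. Its sum is positive and solves Eq. (S8), and is thus smooth.

Equations (S3) and (S8) give $\theta_i'=p_id_i-m_i\delta_i$, and then

$$(\theta_++\theta_-+\delta_+d_+)'=p_-\,(d_++d_-).$$

The sum $d_++d_-$ is constant, and the bracket on the left equals one at both walls. So this constant is zero, and for either $i$

$$\theta_++\theta_-+\delta_id_i=1.\tag{S9}$$

During a dwell in state $i$, let $G$ be the cumulative distribution of $\rho_{h'}K^i_t$ minus $F_i$. It vanishes at the walls and obeys $\partial_tG=D_iG''+U'G'-\lambda_i\delta_i$. Integrating by parts,

$$\frac1{\lambda_i}\frac d{dt}\int m_iG^2=\int(m_i-m_j)G^2-\frac{2D_i}{\lambda_i}\int m_i(G')^2-2\int m_i\delta_iG.$$

At $t=T$, the function $G$ has mean zero. Call its variance $v_i(x)$. At $t=0$ its mean square is $v_j+\delta_i^2$. Equation (S2) then yields

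$$\frac{2D_i}{\lambda_i}\int m_i\,\mathbb E_i(\rho_h-p_i)^2=\int m_i\delta_i^2+\int(m_iv_j-m_jv_i).$$

The last integral cancels in the sum over $i$. We obtain the sum rule

$$Q:=\sum_i\int\theta_i\,\frac{\mathbb E_i(\rho_h-p_i)^2}{p_i}=\frac12\sum_i\int m_i\delta_i^2.\tag{S10}$$

It has two consequences:

$$Q\le\sigma,\qquad Q+\sum_i\int\theta_ip_i=1.\tag{S11}$$

For the first, Sec. D shows that $\theta_i\le1$. Hence $\int m_i\delta_i^2\le s_i$, and Eq. (S4) applies. For the second, Eq. (S9) gives $\theta_i'\delta_i=p_i(1-\theta_+-\theta_-)-m_i\delta_i^2$. We integrate, use $\int\theta_i'\delta_i=\int\theta_i(p_i-p_j)$, and sum over $i$.

## D. The weights at the two ends of a dwell

Fix $i$, and drop it from $D,\lambda,\gamma,r$. Let $V(x,y)$ be the probability that a dwell started at $x$ ends beyond $y$:

$$V(x,y)=\int_y^\ell r(x,z)\,dz\quad(y>x),\qquad V(x,y)=\int_0^yr(x,z)\,dz\quad(y<x).$$

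If $y$ is drawn from $r(x,\cdot)$, its quantile is uniform, and $V(x,y)$ is that quantile or its complement. Hence

$$\mathbb P[V(x,y)\le v]\le2v.\tag{S12}$$

We now prove that $\theta_\pm\le1$ and that, for interior points $x\ne y$,

$$\theta_j(x)+\theta_i(y)\ge\kappa(x,y):=V(x,y)V(y,x).\tag{S13}$$

Put $f=p_i/\gamma$, $n=\gamma m_i$, $\Phi=\gamma\varphi'$ and $\Psi=-\gamma\psi'$. Equations (S3) and (S8) imply

$$D(\gamma f')'\le\lambda\gamma f,\qquad D(n'/\gamma)'\le\lambda n/\gamma,$$

with $f'=0$ at the walls. The functions $\varphi,\psi$ solve the first relation with equality, and $\Phi,\Psi$ solve the second with equality. So the four Wronskians

$$\gamma(f'\varphi-f\varphi'),\quad\frac{n'\Phi-n\Phi'}\gamma,\quad\gamma(f'\psi-f\psi'),\quad\frac{n'\Psi-n\Psi'}\gamma$$

are nonincreasing. The first two are nonpositive at $0$, and the last two are nonnegative at $\ell$. With $\alpha=\varphi'/\varphi$ and $\beta=-\psi'/\psi$, this says

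$$-\beta\le\frac{f'}f\le\alpha,\qquad-\frac{\lambda}{D\beta}=\frac{\Psi'}\Psi\le\frac{n'}n\le\frac{\Phi'}\Phi=\frac\lambda{D\alpha}.\tag{S14}$$

Since $\theta_i=Dfn/\lambda$ and $\delta_id_i=-D^2f'n'/\lambda^2$, Eq. (S9) reads

$$1-\theta_j=\theta_i\Big[1-\frac D\lambda\frac{f'}f\frac{n'}n\Big].$$

By Eq. (S14), the bracket lies between $0$ and $1+\max\{\alpha/\beta,\beta/\alpha\}$. This proves $\theta_j\le1$, and also

$$\theta_i\ge(1-\theta_j)\frac{\alpha\beta}{(\alpha+\beta)^2}.\tag{S15}$$

The resolvent kernel is $r(x,y)=\lambda\gamma(y)\,\varphi(x\wedge y)\psi(x\vee y)/(D\mathcal W)$. Here $\wedge,\vee$ denote minimum and maximum, and $\mathcal W=\gamma\varphi\psi(\alpha+\beta)$ is constant. For $x<y$, integration gives $V(x,y)=\varphi(x)\Psi(y)/\mathcal W$ and $V(y,x)=\psi(y)\Phi(x)/\mathcal W$. Thus

$$\kappa(x,y)=\frac{\psi(y)\Psi(y)}{\psi(x)\Psi(x)}\;\frac{\alpha(x)\beta(x)}{[\alpha(x)+\beta(x)]^2}.$$

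Equation (S14) shows that $\theta_i/(\psi\Psi)$ is nondecreasing. Combined with Eq. (S15), this gives $\theta_i(y)\ge[1-\theta_j(x)]\,\kappa(x,y)$. Equation (S13) follows because $\kappa\le1$. The case $y<x$ is the mirror image.

## E. Bound on the mutual information

The chain rule gives

$$I(x;h)=I(x;i)+\sum_i\pi_iM_i.\tag{S16}$$

By convexity, $I(x;i)\le\pi_+\pi_-\Delta\le\sigma/2$, a bound of the type found in [11]. Also $I(x;i)\le\log2$. It remains to bound the memory terms $M_\pm$.

*Forward and reversed dwells.* Fix a dwell in state $i$, with preceding history $h'$, starting point $x$ and end point $y$. We define four probability measures on $(h',x,y)$. They share the law of $h'$ and have conditional densities

$$\mathbb A_1:\ \rho_{h'}(x)\,r_i(x,y),\qquad\mathbb B_1:\ (\rho_{h'}R_i)(y)\,r_i(y,x),$$

$$\mathbb A_0:\ p_j(x)\,r_i(x,y),\qquad\mathbb B_0:\ p_i(y)\,r_i(y,x).$$

Set $Y=\rho_{h'}(x)/p_j(x)$ and $Z=(\rho_{h'}R_i)(y)/p_i(y)$. Then $\mathbb A_1=Y\mathbb A_0$, $\mathbb B_1=Z\mathbb B_0$ and $Z=\mathbb A_0[Y|h',y]$.

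Let $\omega(t)=\log t-1+1/t\ge0$. Since $\mathbb A_1[1/Y]=\mathbb A_1[Z/Y]=1$,

$$M_j=\mathbb A_1[\log Y]=\mathbb A_1[\omega(Y)],\qquad\eta_i:=\mathbb A_1[\log(Y/Z)]=\mathbb A_1[\omega(Y/Z)].$$

Here $\eta_i\ge0$ is the information about $h'$ lost during the dwell. Detailed balance for $r_i$ gives

$$\mathrm{KL}(\mathbb A_0\|\mathbb B_0)=S_i\le2\sigma,\qquad\mathrm{KL}(\mathbb A_1\|\mathbb B_1)=S_i+\eta_i.\tag{S17}$$

*The information lost.* We claim that

$$\eta_++\eta_-\le\sigma/2.\tag{S18}$$

Write $\rho_t=\rho_{h'}K_t^i$ and $q_t=\rho_tR_i$. We have

$$M_i=\mathbb E\,\mathrm{KL}(q_0\|p_i)+\mathbb E\,\mathrm{KL}(\rho_T\|q_0),$$

and the first term equals $M_j-\eta_i$. So $\eta_++\eta_-$ is the sum over $i$ of $\mathbb E\,\mathrm{KL}(\rho_T\|q_0)$.

We may replace $q_0$ by $q_T$ in this expression. Indeed, $\lambda_ie^{-\lambda_it}\rho_t=-\partial_t(e^{-\lambda_it}q_t)$, so at fixed $h'$

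$$\mathbb E\int\rho_T\log\frac{q_T}{q_0}=\int_0^\infty dt\,e^{-\lambda_it}\int\partial_tq_t=0.$$

Next, take any smooth positive density $\rho=\gamma_if$ and put $g=R_if$. Then $\rho R_i=\gamma_ig$ and $f-g=-L_ig/\lambda_i$. Hence

$$\mathrm{KL}(\rho\|\rho R_i)\le\int\rho\Big(\frac fg-1\Big)=\frac{D_i}{\lambda_i}\int\rho\Big[\frac{f'}f\frac{g'}g-\Big(\frac{g'}g\Big)^2\Big]\le\frac{\mathcal E_i(\rho)}{4\lambda_i}.$$

Taking $\rho=\rho_T$ and using Eq. (S4) proves Eq. (S18).

*The bound $5(1+\sigma)$.* Jensen's inequality in $T$ and Eq. (S10) give

$$\mathbb A_0\big[\theta_j(x)(Y-1)^2+\theta_i(y)(Z-1)^2\big]\le Q.\tag{S19}$$

With Eq. (S11), this implies $\mathbb A_1[\theta_j(x)Y+\theta_i(y)Z]\le1$. By Eq. (S13), $\mathbb A_1[\kappa\,(Y\wedge Z)]\le1$, and so $\mathbb A_1[\log(Y\wedge Z)]\le-\mathbb A_0[\log\kappa]$.

Equation (S12) gives $-\mathbb A_0[\log V(x,y)]\le1+\log2$. Under $\mathbb B_0$ it gives $\mathbb B_0[V(y,x)^{-1/2}]\le2\sqrt2$. The entropy inequality then yields $-\mathbb A_0[\log V(y,x)]\le2S_i+3\log2$.

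Finally, $\log_+t\le t/e$ implies $\mathbb A_1[\log_+(Y/Z)]=\eta_i+\mathbb A_1[\log_+(Z/Y)]\le\eta_i+1/e$. Adding these estimates,

$$M_j\le1+4\log2+1/e+\tfrac92\sigma.$$

Equation (S16) now gives $I(x;h)\le5(1+\sigma)$.

*The linear bound.* To remove the additive constant, we absorb the rare events with small $\kappa$ into the quantity being bounded. Let $(\mathbb A,\mathbb B)$ be either pair of measures. Take bounded functions $a(h',x)\ge0$ and $b(h',y)\ge0$, and put $n=a\wedge b$. Pointwise,

$$n\le288\,\kappa\,(e^n-1)+a\,\mathbf 1\{V(x,y)<\tfrac1{12}\}+\Gamma,\qquad\Gamma=b\wedge2\log_+\frac1{24V(y,x)}.$$

Indeed, if $V(x,y)\ge1/12$ and $V(y,x)\ge e^{-n/2}/24$, the first term is at least $2\sinh(n/2)\ge n$. Otherwise one of the other two terms is at least $n$.

By Eq. (S12), the second term has mean at most $\mathbb A[a]/6$. For the third, we use

$$e^{\Gamma/4}-1\le\frac b4\,[24V(y,x)]^{-1/2}\,\mathbf 1\{V(y,x)<\tfrac1{24}\}.$$

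By Eq. (S12), the $\mathbb B$-mean of the right side is at most $\mathbb B[b]/24$. The entropy inequality gives $\mathbb A[\Gamma]\le4\,\mathrm{KL}(\mathbb A\|\mathbb B)+\mathbb B[b]/6$. Using Eq. (S13) in the first term, we arrive at

$$\mathbb A[n]\le288\,\mathbb A\big[\theta_j(x)(e^a-1)+\theta_i(y)(e^b-1)\big]+4\,\mathrm{KL}(\mathbb A\|\mathbb B)+\frac{\mathbb A[a]+\mathbb B[b]}6.\tag{S20}$$

We apply this to $(\mathbb A_1,\mathbb B_1)$ and $(\mathbb A_0,\mathbb B_0)$, with

$$a_1=\omega(Y\vee1),\quad b_1=\omega(Z\vee1),\qquad a_0=\tfrac12(1-Y)_+^2,\quad b_0=\tfrac12(1-Z)_+^2,$$

and $n_k=a_k\wedge b_k$. Three estimates close the argument.

First, the function $\zeta(t)=t\,\omega(t\vee1)+\frac12(1-t)_+^2$ is convex, and $t\omega(t)\le2\zeta(t)$. Put $A=\mathbb A_0[\zeta(Y)]=\mathbb A_1[a_1]+\mathbb A_0[a_0]$. Then, using Jensen's inequality,

$$M_j\le2A,\qquad\mathbb B_1[b_1]+\mathbb B_0[b_0]=\mathbb A_0[\zeta(Z)]\le A.$$

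Second, $e^{-u}\le1-u+u^2/2$ with $u=1-1/t$ gives $t\,(e^{\omega(t)}-1)\le(t-1)^2/2$ for $t\ge1$. Also $e^a-1\le1.3\,a$ for $0\le a\le1/2$. The $(h',y)$ marginal of $\mathbb A_1$ is $Z$ times that of $\mathbb A_0$. By Eq. (S19), the two expectations multiplying $288$ therefore add up to at most $0.65\,Q$.

Third, we have

$$a_1\le2n_1+2\,\omega(Y/Z)\mathbf 1\{Y>Z\},\qquad a_0\le2n_0+2Y\omega(Y/Z)\mathbf 1\{Y<Z\}.$$

For the left inequality, note that $\Omega(u)=\omega(e^u)$ is convex and increasing on $u\ge0$, with $\Omega(2u)\le4\Omega(u)$. So $\omega(st)\le2\omega(s)+2\omega(t)$ for $s,t\ge1$. When $Y>Z\vee1$, take $s=Z\vee1$ and $t=Y/s$. For the right inequality, when $Y<Z\wedge1$, use

$$Y\omega(Y/Z)=\int_Y^Z(1-Y/t)\,dt\ge\tfrac12\,[(Z\wedge1)-Y]^2.$$

In the remaining cases $a_k=n_k$. Averaging gives $A\le2(\mathbb A_1[n_1]+\mathbb A_0[n_0])+2\eta_i$.

Combining the three estimates with Eqs. (S17) and (S20),

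$$A\le375\,Q+16\,S_i+10\,\eta_i+\tfrac23A.$$

The quantity $A$ is finite because $Y$ is bounded. Since $Q\le\sigma$, $S_i\le2\sigma$ and $\eta_i\le\sigma/2$, we obtain $M_j\le2A\le2472\,\sigma$. Equation (S16) gives $I(x;h)\le2500\,\sigma$, which completes the proof of Eq. (6).

## F. Bounding the dissipation from snapshots

Let $P_i=\pi_ip_i$ and $\beta_i=1/D_i$. Define

$$J=\tfrac12\nu\delta_+,\qquad z=(\beta_--\beta_+)J,\qquad n=\sum_i\beta_iP_i.$$

Equation (S3) gives $p'=z-nU'$. Integrating Eq. (2) by parts and eliminating $U'$,

$$\nu\sigma=\int zU'=\int\frac{z\,(z-p')}n.$$

On the other hand, Eq. (S4) and Cauchy–Schwarz give

$$\nu\sigma\ge\int J^2\sum_i\frac{\beta_i}{P_i}\ge(\beta_++\beta_-)^2\int\frac{J^2}n.$$

So $\int z^2/n\le k^2\nu\sigma$, where $k=(D_+-D_-)/(D_++D_-)$. Since $n\ge p/D_+$, the first identity implies

$$\nu\sigma\le k^2\nu\sigma+k\sqrt{\nu\sigma\,D_+\mathcal F}.$$

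Thus $\nu\sigma\le k^2(1-k^2)^{-2}D_+\mathcal F$, which is Eq. (8).

## G. Examples and unbounded domains

*Optimality.* Fix the environment and $0<\epsilon<1/2$. On $[0,1]$, take a potential with one step of height $E$, where $(1/D_--1/D_+)E=2\log[(1-\epsilon)/\epsilon]$. Place the step so that the upper level has Gibbs weight $1-\epsilon$ at $D_+$. Its weight at $D_-$ is then $\epsilon$.

Smooth the step and shrink the interval. Shrinking multiplies the rescaled generators by a diverging factor, so $\rho_h\to\gamma_{i(0)}$ in the rescaled coordinate. Removing the smoothing afterwards, we approach

$$\sigma=(1-2\epsilon)\log\frac{1-\epsilon}\epsilon,\qquad1-\operatorname{Corr}=\frac{\epsilon(1-\epsilon)}{\epsilon(1-\epsilon)+\pi_+\pi_-(1-2\epsilon)^2}.$$

Here the correlation is between the level indicators of two identical particles. As $\epsilon\to0$, we find $1-\operatorname{Corr}\sim e^{-\sigma}/(\pi_+\pi_-)$.

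Now let $\epsilon\to0$ for the second particle only, so that its level reveals $i$. For the first take $1-2\epsilon=t\to0$. Then $\sigma_1\sim2t^2$, while the two level indicators share the information $2\pi_+\pi_-t^2(1+o(1))$. Hence $I_{\rm env}\ge(\pi_+\pi_--o(1))\,\sigma_1$.

*Unbounded information at finite rates.* Take two identical particles on $[0,2]$ with $w_\pm=1$. Let $U_n'\ge1$ be smooth, equal to $1$ on $[0,1]$ and to $n$ on $[1+1/n,2]$. Send $D_+\to\infty$ and $D_-\to0$, and then $n\to\infty$.

In the limit, a hot dwell leaves the positions independent and uniform. In a cold dwell of age $T<1$, a particle that started in $(1,2]$ sits at $1-T$. The limiting law thus gives positive mass to $\{x_1=x_2\in(0,1)\}$, although its marginals have no atoms in $(0,1)$. Its mutual information is infinite. By lower semicontinuity, $I_{\rm env}$ is unbounded along the family.

*The whole line.* Suppose that each $U_\mu$ is smooth and that $U_\mu''$ lies between two positive constants for large $|x|$. Insert walls at $\pm\ell$. We have $L_ix^4\le C-cx^4$ for some $C,c>0$, and reflection only decreases $x^4$. The stationary fourth moments are therefore bounded uniformly in $\ell$.

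The confined and free processes agree until a wall is hit. So every limit point of the stationary laws as $\ell\to\infty$ is stationary for the free process, whose stationary law is unique by irreducibility. The potentials grow quadratically, so each $\sigma_\mu$ converges.

Equation (4) passes to the limit for bounded continuous observables and extends by density. Equation (5) follows from it, and Eq. (7) follows from lower semicontinuity.

For $U=x^2/2\tau$, the moment equations $2D_i-2\langle x^2\rangle_i/\tau+\lambda_i(\langle x^2\rangle_j-\langle x^2\rangle_i)=0$ give

$$\langle x^2\rangle_+-\langle x^2\rangle_-=\frac{2\tau(D_+-D_-)}{2+\tau w_{\rm sum}}.$$

Inserting this in Eq. (2) gives Eq. (9).
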